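\documentclass{amsart}

\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Steer}{\mathsf{Steer}}
\newcommand{\Test}{\mathsf{Test}}
\newcommand{\Leap}{\mathsf{Leap}}
\newcommand{\Step}{\mathsf{Step}}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\begin{abstract}
Tabuada and Fraile~\cite{TF19} regulate an unknown single-input single-output feedback linearizable system from output samples. Their sampling time has to suit the plant, and under measurement noise they assume known bounds on the control gain. We show that knowing the order is enough, provided that the drift in the normal form grows at most linearly and the gain stays away from zero and infinity. One deterministic sampled-data controller, given no bound on the plant, the initial state, or the noise, keeps the state and the input bounded under every bounded noise. Its asymptotic error is at most $C\delta(1+|\log\delta|)$, where $\delta$ is the asymptotic amplitude of the noise and $C$ depends only on the plant. Regulation is thus exact when the noise dies out. This is an existence result: it gives no rate of convergence, and the sampling intervals shrink to zero. The absence of zero dynamics is essential. If two stable hidden states are allowed, no deterministic sampled-data controller combines such boundedness with such exactness. The design builds on M{\aa}rtensson's dense search~\cite{Mar85}, on unfalsified control~\cite{ST97}, and on the zooming of Brockett and Liberzon~\cite{BL00}. The central step of the proof is an application of Borsuk's antipodal theorem.
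\end{abstract}

\title[Data-driven control without prior bounds]{Data-driven control of feedback linearizable systems\\ with linear growth, without prior bounds\\ on the plant or the noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section{Notation}
Vectors carry the maximum norm $\Vert\cdot\Vert$ and matrices the induced norm. The supremum norm of a signal, on the interval under discussion, is $\Vert\cdot\Vert_\infty$. The pair $(A,B)$ is the chain of $n$ integrators: $Az=(z_2,\dots,z_n,0)$ and $B=(0,\dots,0,1)$. The matrix $e^{sA}$ preserves the last coordinate, and $\Vert e^{sA}\Vert<3$ for $|s|\le1$. To \emph{clip} a number to an interval is to replace it by the nearest point of the interval.

Suppose that a function $Y$ is sampled at $n$ times spaced by $\tau\le1$, with errors at most $\bar\nu$. The \emph{jet} of these samples at one of the $n$ times is the vector of derivatives, of orders $0$ to $n-1$, of their interpolating polynomial. By Taylor's formula:
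\begin{equation}\label{Jet}
\big\Vert \text{jet}-(Y,\dot Y,\dots,Y^{(n-1)})\big\Vert\le \kappa_n\big(\tau\Vert Y^{(n)}\Vert_\infty+\tau^{1-n}\bar\nu\big),
\end{equation}
where $\kappa_n$ depends only on $n$. The letter $C$ denotes constants that depend only on the plant and may change from line to line.

\section{Models}
\label{Sec:Models}
The plant is a system $\dot x=f(x)+g(x)u$ on $\R^n$ whose scalar output $h$ has relative degree $n$. We take $z=(h,L_fh,\dots,L_f^{n-1}h)$ to be global coordinates, in which the plant reads:
\begin{equation}\label{Plant}
\dot z=Az+B\big(\alpha(z)+\beta(z)u\big),\qquad y=z_1+d.
\end{equation}
Here $d$ is the measurement noise. We call the plant \emph{admissible} if $\alpha$ and $\beta$ are locally Lipschitz and there is $L\ge1$ such that, for all $z\in\R^n$:
\begin{equation}\label{Admissible}
|\alpha(z)|\le L(1+\Vert z\Vert),\qquad 1/L\le|\beta(z)|\le L.
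\end{equation}
The controller is told $n$ and nothing else. In particular, it knows neither $L$ nor the sign of $\beta$. The input that holds the origin is $u_0=-\alpha(0)/\beta(0)$. After increasing $L$ we may assume:
\begin{equation}\label{Sector}
|\alpha(z)+\beta(z)u_0|\le L\Vert z\Vert .
\end{equation}

A \emph{controller} is a deterministic rule that maps the samples $y(t_0),\dots,y(t_k)$, where $t_0=0$, to the next sampling time $t_{k+1}>t_k$ and to the constant value of $u$ on $[t_k,t_{k+1}[$. We require $t_k\to\infty$ for every sequence of samples. By~\eqref{Admissible}, closed-loop solutions exist for all time. We seek one controller with two properties:
\begin{itemize}
\item \emph{robustness:} $z$ and $u$ are bounded whenever $d$ is bounded;
\item \emph{exactness:} $z(t)\to0$ whenever $d(t)\to0$.
\end{itemize}

These properties pull against each other. A lasting output error may come from a strong nonlinearity, which calls for a larger input. It may also come from noise, and then enlarging the input again and again destroys robustness. For instance, an increasing adaptive gain handles an unknown linear growth rate when there is no noise~\cite{LL06}, but noise makes such gains drift. Each of the usual remedies gives something up. Dead zones need a bound on the noise, projection needs bounds on the plant, and leakage in general leaves a residual error; see~\cite{IR94,IS96,KK24}. The results known to us that tolerate noise of unknown size without sacrificing exactness concern linear plants or prescribed families of models~\cite{AM04,BF16,KR22,MS18}.

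For~\eqref{Plant}, the closest results are those of~\cite{TF19} and Theorem~8.3 of~\cite{FMT20}, which grew out of model-free control~\cite{FJ13}. The latter theorem allows arbitrary smooth $\alpha$ and $\beta>0$. It is semiglobal, it needs a sampling time and an adaptation gain that are small enough for the plant, and it applies to sufficiently small noise.

\section{Approximate models}
\label{Sec:Approx}
We will look at the plant on many scales. Given an amplitude $a>0$, a time unit $0<T\le1$, an offset $c\in\R$, and a sign $\sigma\in\{-1,1\}$, we measure time in units of $T$ and set:
\begin{equation}\label{Scaling}
\zeta_k=T^{k-1}z_k/a,\qquad u=c+\sigma aT^{-n}v,\qquad \nu=d/a.
\end{equation}
Then $a\Vert\zeta\Vert\le\Vert z\Vert\le aT^{1-n}\Vert\zeta\Vert$, and~\eqref{Plant} becomes:
\begin{equation}\label{Chain}
\zeta'=A\zeta+B(bv+w),\qquad y/a=\zeta_1+\nu,
\end{equation}
with $b=\sigma\beta(z)$ and $w=T^n(\alpha(z)+\beta(z)c)/a$. From~\eqref{Sector} we obtain:
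\begin{equation}\label{BoundW}
|w|\le LT\big(\Vert\zeta\Vert+|c-u_0|/a\big).
\end{equation}
For small $T$ and a good offset, the plant is therefore close to a chain of integrators with uncertain gain. Such a chain can be steered by a standard design, which we verify in the Appendix.

\begin{proposition}\label{Prop:Steer}
Let $G\ge1$ and $\theta>0$. There exist an integer $S\ge1$, a constant $\Gamma$, and sampled-data laws $\Steer(q)$, $q\in\R^n$, on the time interval $[0,S]$, with the following properties. The laws share one finite set of sampling times, and their values are linear in $q$ and the samples taken so far. For every measurable $b$ with values in $[1/G,G]$ and all bounded $w$ and $\nu$, the solution of~\eqref{Chain} satisfies:
\begin{align}
\Vert\zeta\Vert_\infty+\Vert v\Vert_\infty&\le\Gamma\big(\Vert\zeta(0)\Vert+\Vert q\Vert+\Vert w\Vert_\infty+\Vert\nu\Vert_\infty\big),\label{SteerPeak}\\
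\Vert\zeta(S)-q\Vert&\le\theta\big(\Vert\zeta(0)\Vert+\Vert q\Vert\big)+\Gamma\big(\Vert w\Vert_\infty+\Vert\nu\Vert_\infty\big).\label{SteerEnd}
\end{align}
\end{proposition}

\section{State estimation}
The controller estimates the state by jets. The analysis also needs the following bound, which recovers the size of the state and of the offset error from $n+1$ output values.

\begin{proposition}\label{Prop:Obs}
For each admissible plant there exist $0<T_0\le1/(2n+1)$ and $C$ such that the following holds. Let $0<T\le T_0$, and let $I$ be a compact interval of length at most $(2n+1)T$ containing times $s_0,\dots,s_n$ with $s_{i+1}-s_i\ge T$. If $|z_1(s_i)|\le M$ for all $i$, and $|u-c|\le D$ almost everywhere on $I$, then:
$$\max_{t\in I}\max_k T^{k-1}|z_k(t)|+T^n|c-u_0|\le C(M+T^nD).$$
\end{proposition}

\begin{proof}
Denote the double maximum by $Z$, so that $T^n\Vert z\Vert\le TZ$ on $I$. For $0\le k\le n$, multiply the divided difference of $z_1$ at $s_0,\dots,s_k$ by $k!$. The result has modulus at most $2^kM/T^k$. By the Hermite--Genocchi formula it is an average of $z_1^{(k)}$ over $I$ with nonnegative weights.

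Apply this with $k=n$ to:
$$z_1^{(n)}=(\alpha+\beta u_0)+\beta(c-u_0)+\beta(u-c).$$
Since $\beta$ has constant sign, its average has modulus at least $1/L$. Hence $T^n|c-u_0|$ is at most $C(M+TZ+T^nD)$. The displayed equality then gives a bound of the same form for $T^n|z_1^{(n)}|$.

For each $k<n$ there is a point of $I$ at which $T^k|z_1^{(k)}|\le2^kM$. Integrating from these points, for $k=n-1,\dots,0$ in turn, we get $Z\le C(M+TZ+T^nD)$. It remains to choose $T_0$ so that $CT_0\le1/2$.
\end{proof}

\section{Model validation}
\label{Sec:Validation}
The controller never estimates $\alpha$ or $\beta$. It runs experiments that check, coarsely, whether the plant responds like a chain of integrators. We show in this section that a plant that passes all of them can be brought exactly to the origin by one of the laws $\Steer(q)$, however steep its nonlinearities may be.

Fix an integer $G\ge1$ and put $U=5G$ and $K=GU+1$. We have $e^{sA}-I=\big(\int_0^se^{tA}dt\big)A$, and the inverse of the first factor is bounded for $s\in[1/2,1]$. We can thus fix an integer $P>K$ such that:
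\begin{equation}\label{DefP}
|p_1|\le K\ \text{ and }\ \Vert(e^{sA}-I)p\Vert\le2K\ \text{ for some }s\in[1/2,1]\quad\Longrightarrow\quad\Vert p\Vert<P.
\end{equation}
Put $R=5P$ and $\theta=1/(12R)$. Take $S$, $\Gamma$, and $\Steer$ from Proposition~\ref{Prop:Steer}, and increase $\Gamma$ so that $\Gamma\ge\max\{S,12R\}$. All these objects depend only on $n$ and $G$.

For $\Vert q\Vert\le R$, $|v|\le U$, and $s\in[0,1]$, the experiment $\Test(q,v,s)$ consists of the following actions, in the units of~\eqref{Chain}. Run $\Steer(q)$. Apply the constant input $v$ for time $s$. Then apply the input $0$ and take $n$ samples at unit spacing, the first one immediately. Let $\pi$ be the jet of these samples at the first of these times, and let $\Delta=\pi-e^{sA}q$. The test is \emph{passed} if:
\begin{equation}\label{Pass}
\Vert\Delta\Vert\le K\qquad\text{and}\qquad|\Delta_n-\bar bsv|\le1\ \text{ for some }\bar b\in[1/G,G].
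\end{equation}
This is a closed condition on $(\Delta,v,s)$.

We use Borsuk's theorem, combined with the homotopy invariance of the degree.

\begin{theorem}[{\cite[Theorems 3.1 and 4.1]{Dei85}}]\label{Thm:Borsuk}
Let $\mathcal D\subset\R^N$ be a compact box centered at the origin with nonempty interior. Let $H:[0,1]\times\mathcal D\to\R^N$ be continuous and have no zero on $[0,1]\times\partial\mathcal D$. If $H(1,\cdot)$ is odd, then $H(0,\cdot)$ has a zero.
\end{theorem}

In the next statement, $\varphi(q)$ stands for the state produced by $\Steer(q)$ from a fixed initial state, and $\pi(\zeta)$ for the noise-free jet read from the state $\zeta$. Nothing is assumed about the size of the nonlinearity $\gamma$.

\begin{proposition}\label{Prop:Key}
Let $F(\zeta,v)=A\zeta+B\gamma(\zeta,v)$ be locally Lipschitz on $\R^n\times\R$, with forward complete flow $\Phi_s^v$ for each constant $v$. Let $\varphi:[-R,R]^n\to\R^n$ be continuous, let $\pi:\R^n\to\R^n$ satisfy $\pi_1(\zeta)=\zeta_1$, and put $E(q,v,s)=\Phi_s^v(\varphi(q))$. Suppose that $\Delta=\pi(E(q,v,s))-e^{sA}q$ satisfies~\eqref{Pass} for all $\Vert q\Vert\le R$, $|v|\le U$, and $s\in[0,1]$. Then there exist $q$ and $v$ in these ranges such that $\varphi(q)=0$ and $\gamma(0,v)=0$.
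\end{proposition}

The proof joins two classical deformations. One leads from a vector field to the displacement along its flow~\cite{Kra68}. The other leads from a difference of two values to an odd map, as in the usual proof of invariance of domain~\cite{Dei85}.

\begin{proof}
Equal states have equal images under $\pi$. Hence, by~\eqref{Pass}, $E(q,v,s)=E(q',v',s')$ implies:
\begin{equation}\label{Separation}
\Vert e^{sA}q-e^{s'A}q'\Vert\le2K,\qquad|q_n-q_n'+\bar bsv-\bar b's'v'|\le2,
\end{equation}
for some $\bar b,\bar b'\in[1/G,G]$. Moreover, $E(p,0,0)=\varphi(p)$, so~\eqref{Pass} gives:
\begin{equation}\label{FirstCoordinate}
|\varphi_1(p)-p_1|\le K.
\end{equation}

Let $\mathcal D=[-P,P]^n\times[-U,U]$. It suffices to find a zero of the map:
$$\mathcal D\ni(p,v)\mapsto\big(F(\varphi(p),v),\ \varphi_1(p)\big)\in\R^{n+1},$$
because the first $n-1$ components of $F(\zeta,v)$ are $\zeta_2,\dots,\zeta_n$. We deform this map into an odd one in four stages, each with a parameter $t\in[0,1]$. In each stage we check that every zero satisfies the hypothesis of~\eqref{DefP} and $|v|\le4G$. No zero then lies on $\partial\mathcal D$.

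The first stage is:
$$\Big(\int_0^1F\big(E(p,v,st),v\big)\,ds,\ \varphi_1(p)\Big).$$
For $t>0$ the integral equals $(E(p,v,t)-\varphi(p))/t$. At a zero, $\varphi(p)$ is therefore an equilibrium of $\Phi^v$ or a point of period $t$. In both cases $E(p,v,s)=E(p,0,0)$ for some $s\in[1/2,1]$, since any $t\in\,]0,1]$ has a multiple in this interval. Now~\eqref{Separation} gives $\Vert(e^{sA}-I)p\Vert\le2K$ and $|\bar bsv|\le2$, whence $|v|\le4G$. The bound $|p_1|\le K$ follows from~\eqref{FirstCoordinate}.

The second stage is:
$$\big(E(p,v,1)-E(p,0,0),\ (1-t)\varphi_1(p)+tp_1\big).$$
The same bounds hold at its zeros, with $s=1$.

The third stage is:
$$\big(E(p,v,1)-E(e^{-tA}p,0,t),\ p_1\big).$$
The vectors $p$ and $e^{-tA}p$ have the same last coordinate. At a zero, \eqref{Separation} thus gives $\Vert(e^A-I)p\Vert\le2K$ and $|v|\le2G$.

For the fourth stage put $\bar p=(p+e^{-A}p)/2$ and take:
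$$\Big(E\big(p-t\bar p,\,(1-\tfrac t2)v,\,1\big)-E\big(e^{-A}p-t\bar p,\,-\tfrac t2v,\,1\big),\ p_1\Big).$$
The first arguments of $E$ have norm at most $5P=R$, and again they have the same last coordinate. At a zero we get $\Vert(e^A-I)p\Vert\le2K$ and $\big(\bar b(1-\frac t2)+\bar b'\frac t2\big)|v|\le2$, so that $|v|\le2G$.

The deformation ends at $\big(E(q,v/2,1)-E(-q,-v/2,1),\,p_1\big)$, where $q=(p-e^{-A}p)/2$. This map is odd in $(p,v)$, and Theorem~\ref{Thm:Borsuk} applies.
\end{proof}

Theorem~\ref{Thm:Borsuk} requires the domain and the target to have the same dimension. This is where we use that the state dimension equals the relative degree.

\section{Controller design}
\label{Sec:Controller}
The controller moves on a ladder of scales, called \emph{levels} and indexed by $j\in\Z$. It descends by guessing. It climbs only after an alarm, and bounded noise cannot keep producing alarms on ever higher levels.

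\textbf{Parameters.} For a large integer $m$, let $G$ be the largest integer whose constant $\Gamma$ from Section~\ref{Sec:Validation} satisfies $\Gamma\le\log m$. With the corresponding $S$, put $T=1/(4mS)$ and $\lambda=2^m$. Since $4m\le1/T\le4m\log m$, we have, for each fixed $k$ and as $m\to\infty$:
\begin{equation}\label{Asymptotics}
G\to\infty,\qquad\Gamma^kT\to0,\qquad\Gamma^kT^{-k}/\lambda\to0.
\end{equation}
Fix $m_0\ge n$ such that, for all $m\ge m_0$, the integer $G$ exists and $UT^{-n}<\lambda$. Level $j$ uses the objects attached to:
$$m_j=m_0+\lfloor\log_2\log_2(|j|+2)\rfloor.$$
Its amplitude $a_j$ is defined by $a_0=1$ and $a_{j+1}=\lambda_j^4a_j$ for $j\in\Z$. Consecutive values of $\lambda_j$ differ by a factor of at most $2$. We drop the index $j$ when the level is clear.

\textbf{Memory.} The controller stores the current level, initially $0$. For each level $l$ it stores an offset and a sign $(c_l,\sigma_l)$, initially $(0,(-1)^l)$.

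\textbf{Plans.} A \emph{decision} at level $j$ is one of the symbols:
$$\Test(q,v,s),\qquad\Leap(q,c,\sigma,i),\qquad\Step(c,\sigma).$$
Here $q$, $v$, $s$, $c$ are rational, $(q,v,s)$ ranges as in Section~\ref{Sec:Validation}, $\sigma\in\{-1,1\}$, and $i<j$ is a level. A \emph{plan} consists of an integer $\rho\ge n$ and a map from $\rho^{-1}\Z^n$ to decisions that is constant outside a finite set. There are countably many plans. For each level we fix a list in which every plan occurs infinitely often.

\textbf{Rounds.} Time is divided into rounds, numbered $r=1,2,\dots$. Successive rounds at level $j$ use successive plans from the list of that level. Such a round uses the units~\eqref{Scaling} given by $(a_j,T_j,c_j,\sigma_j)$ and has four phases.
\begin{enumerate}
\item \emph{Recovery.} Run $\Steer(0)$ a total of $4m$ times, clipping $u$ to within $\lambda^4a$ of $c_j$.
\item \emph{Check.} Apply $v=0$ for $n$ time units and take $n+1$ samples at unit spacing. The check fails if one of them satisfies $|y|>a$.
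\item \emph{Estimation.} Apply $v=0$ for one time unit, sampling at spacing $1/\rho$. Compute the jet of the last $n$ samples of $y/a$ at the final time, and round it to a nearest point of $\rho^{-1}\Z^n$. The plan maps this point to a decision.
\item \emph{Execution.} If the decision contains an offset $c$, let $c'$ be $c$ clipped to within $\lambda a$ of $c_j$.
\begin{itemize}
\item For $\Test(q,v,s)$, run that experiment, clipping $u$ to within $\lambda a$ of $c_j$.
\item For $\Leap(q,c,\sigma,i)$, run $\Steer(q)$ with the same clipping.
\item For $\Step(c,\sigma)$, use $(c',\sigma)$ in~\eqref{Scaling} and run $\Steer(0)$ a total of $4m$ times, clipping $u$ to within $\lambda a$ of $c'$.
\end{itemize}
\end{enumerate}
In the original time a round lasts between $1$ and $3$. Round $r$ also samples the output at both of its endpoints, and often enough that no gap exceeds $1/r$. Let $\bar y$ be the largest value of $|y|$ sampled during the round.

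\textbf{Update.} The round raises an \emph{alarm} if the check fails, if a test fails, or if $\bar y>a_{j+1}$. The next level is then the smallest $j'>j$ with $\bar y\le\lambda_{j'}^3a_{j'}$. If there is no alarm, a test leaves the level unchanged, a leap moves to level $i$, and a step moves to level $j-1$. A leap or a step without alarm also overwrites $(c_l,\sigma_l)$ by $(c',\sigma)$ for every $l<j$.

Three facts follow directly from these rules. If a round has level $j$ and the next one has level $j'$, then throughout the round:
\begin{equation}\label{Rules}
|u-c_j|\le a_{j+1},\qquad\bar y\le a_{\max\{j,j'\}+1},\qquad|c_{l-1}-c_l|\le\lambda_la_l\ \text{ for all }l.
\end{equation}

\section{Main result}
\label{Sec:Main}

\subsection{The scenario without zero dynamics}

\begin{theorem}\label{Thm:Main}
Let $n\ge1$ and consider the controller of Section~\ref{Sec:Controller}, which depends only on $n$. For every admissible plant~\eqref{Plant} there exist a constant $C$ and a nondecreasing function $\mathcal B$ such that, for every initial state and every bounded noise $d$:
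\begin{align}
\sup_{t\ge0}\big(\Vert z(t)\Vert+|u(t)|\big)&\le\mathcal B\big(\Vert z(0)\Vert+\Vert d\Vert_\infty\big),\label{Bounded}\\
\limsup_{t\to\infty}\big(\Vert z(t)\Vert+|u(t)-u_0|\big)&\le C\delta\big(1+|\log\delta|\big),\qquad\delta=\limsup_{t\to\infty}|d(t)|.\label{Gain}
\end{align}
The right-hand side of~\eqref{Gain} is read as $0$ when $\delta=0$. In particular, $d(t)\to0$ implies $z(t)\to0$ and $u(t)\to u_0$.
\end{theorem}

The proof separates two kinds of levels. On very high and very low levels the approximate model is accurate, and the argument is quantitative. On the finitely many levels in between the model may be useless. There, Proposition~\ref{Prop:Key} supplies either a test that fails or a leap to the origin.

\begin{proof}
Fix the plant. The symbols $O$ and $o$ refer to $|j|\to\infty$ and are uniform over everything but the plant. We call a level \emph{extreme} if $|j|\ge J_0$. The integer $J_0$ is chosen so that extreme levels satisfy $G\ge L$, $T\le T_0$, and the finitely many inequalities that we deduce below from~\eqref{Asymptotics}. The constants in those inequalities do not depend on $J_0$.

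\textbf{Two bounds on a round:} by~\eqref{Sector} and Gr\"onwall's inequality, any two times $t'\le t$ in the same round satisfy:
\begin{equation}\label{Gronwall}
\Vert z(t)\Vert\le C\Big(\Vert z(t')\Vert+\sup_{[t',t[}|u-u_0|\Big).
\end{equation}
Let $r_0=\lceil1/T_0\rceil$. In a round $r\ge r_0$, every time lies in a subinterval of length $(2n+1)T_0$, and this subinterval contains $n+1$ sampling times that are at least $T_0$ apart. Let $j$ be the level of the round and $\bar d$ the supremum of $|d|$ over it. Proposition~\ref{Prop:Obs} and~\eqref{Rules} give, throughout the round:
\begin{equation}\label{Observed}
\Vert z\Vert+|c_j-u_0|\le C(\bar y+\bar d+a_{j+1}).
\end{equation}

\textbf{Steering at an extreme level:} suppose that $\Steer(q)$ is run without clipping at an extreme level $j$, and that:
\begin{equation}\label{Calibrated}
\sigma=\sign\beta,\qquad|c-u_0|\le a_{j-1},\qquad|d|\le a_{j-1}.
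\end{equation}
Put $\varepsilon=a_{j-1}/a\le16\lambda^{-4}$, $X=\Vert\zeta\Vert_\infty+\Vert v\Vert_\infty$, and $X_0=\Vert\zeta(0)\Vert+\Vert q\Vert$. Then $b\in[1/G,G]$ and $|\nu|\le\varepsilon$, and~\eqref{BoundW} gives $|w|\le LT(X+\varepsilon)$. Since $\Gamma LT\le1/2$, inequality~\eqref{SteerPeak} yields $X\le2\Gamma(X_0+2\varepsilon)$. We insert this in~\eqref{SteerEnd} and use $2\Gamma^2LT\le1/\Gamma\le\theta$ and $\Gamma\varepsilon=o(\lambda^{-3})$. The result is:
\begin{equation}\label{OneSteer}
X\le2\Gamma(X_0+1),\qquad\Vert\zeta(S)-q\Vert\le2\theta X_0+\lambda^{-3}.
\end{equation}
Recall that $2\theta\le1/2$ and $2^{-4m}=\lambda^{-4}$. Hence $4m$ consecutive runs of $\Steer(0)$ from a state $\zeta^0$ satisfy:
\begin{equation}\label{ManySteer}
\Vert\zeta\Vert+|v|\le2\Gamma(\Vert\zeta^0\Vert+2)\ \text{ throughout},\qquad\Vert\zeta\Vert\le\lambda^{-4}\Vert\zeta^0\Vert+2\lambda^{-3}\ \text{ at the end}.
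\end{equation}
Whenever these bounds keep $u$ inside the clipping interval, they also hold with clipping.

\textbf{Invariance below a calibrated level:} call an extreme level $j$ \emph{calibrated} at a given time if $(c_j,\sigma_j)$ satisfies~\eqref{Calibrated} and the noise bound in~\eqref{Calibrated} holds from that time on. Suppose that $j$ is calibrated at the start of a round $r\ge r_0$, and that at this time one of the following holds, with $a=a_j$ and $\lambda=\lambda_j$:
\begin{itemize}
\item[(I)] the current level is $j$ and $\Vert z\Vert\le\lambda^3a$;
\item[(II)] the current level is below $j$ and $\Vert z\Vert\le\lambda^2a$.
\end{itemize}
We claim that (I) or (II) holds at the start of every later round. In particular, the level never exceeds $j$ again. Rounds at levels up to $j$ do not alter $(c_j,\sigma_j)$, so it suffices to treat one round.

Assume (I). Then $\Vert\zeta^0\Vert\le\lambda^3$. By~\eqref{ManySteer}, both $|u-c_j|$ and $|y|$ are $O(\Gamma T^{-n}\lambda^3a)=o(\lambda^4a)$ during recovery. No clipping occurs, and recovery ends with $\Vert\zeta\Vert=O(1/\lambda)$. By~\eqref{Chain} and~\eqref{BoundW}, this bound persists for the next $n+1$ time units. The check is thus passed, and execution starts with $\Vert z\Vert\le a$. Whatever the decision, $|u-u_0|\le(2\lambda+1)a$ during execution. Hence~\eqref{Gronwall} gives $\Vert z\Vert\le C\lambda a\le\lambda^2a$ until the round ends, and $\bar y\le a_{j+1}$.

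It remains to see that a test cannot fail. By~\eqref{OneSteer}, its steering part has $|u-c_j|=O(\Gamma^2T^{-n}a)=o(\lambda a)$, so it is not clipped. It ends with $\Vert\zeta-q\Vert\le2\theta R+o(1)=1/6+o(1)$. During the rest of the test $\Vert\zeta\Vert=O(\Gamma)$, and so $w=o(1)$. Variation of constants and~\eqref{Jet} give:
$$\Big\Vert\Delta-\int_0^se^{(s-t)A}B\,b(t)v\,dt\Big\Vert\le\frac12+o(1)<1.$$
The integral has norm at most $GU$, and its last coordinate is $\bar bsv$ for some $\bar b\in[1/G,G]$. Hence~\eqref{Pass} holds. There is no alarm, and the next round satisfies (I) or (II).

Now assume (II), and let $l<j$ be the current level. By~\eqref{Rules}:
$$|u-u_0|\le a_{l+1}+\sum_{i\le j}\lambda_ia_i+a_{j-1}\le(\lambda+4)a.$$
By~\eqref{Gronwall}, both $\Vert z\Vert$ and $\bar y$ are at most $C\lambda^2a\le\lambda^3a$ during the round. The next level is therefore at most $j$, and if it equals $j$ then (I) holds. If it is below $j$, then $\bar y\le a$ by~\eqref{Rules}. In that case~\eqref{Observed} gives $\Vert z\Vert\le Ca\le\lambda^2a$, which is (II). The claim is proved.

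\textbf{Boundedness:} let $\Vert z(0)\Vert+\Vert d\Vert_\infty\le M$. The highest level visited so far always has offset $0$. By induction using~\eqref{Rules} and~\eqref{Gronwall}, the level, $|u|$, and $\Vert z\Vert$ are bounded above during the first $r_0$ rounds in terms of $M$ and the plant. Choose an extreme level $j>0$, depending only on $M$ and the plant, that lies above the levels of these rounds and satisfies $(-1)^j=\sign\beta$. Take it so large that $a_{j-1}$ exceeds $M$, $|u_0|$, and the bound on $\Vert z\Vert$. At the start of round $r_0$ this level is calibrated and (II) holds. The claim, \eqref{Rules}, and~\eqref{Gronwall} now prove~\eqref{Bounded}.

Let $J\in\Z\cup\{-\infty\}$ be the upper limit of the sequence of levels, and put $a_{-\infty}=0$. From~\eqref{Rules} and~\eqref{Observed} we obtain:
\begin{equation}\label{LimitLevel}
\limsup_{t\to\infty}\big(\Vert z(t)\Vert+|u(t)-u_0|\big)\le C(\delta+a_{J+1}).
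\end{equation}
This proves~\eqref{Gain} if $J=-\infty$, so let $J$ be finite. From some round on, the level is at most $J$, the pair $(c_J,\sigma_J)$ is constant, and no round at level $J$ raises an alarm. We consider only such late rounds. Every plan of level $J$ is used in infinitely many of them. We show next that this forces $\delta$ to be large.

\textbf{Descent from an extreme level:} let $|J|>J_0$. We claim that $\delta\ge a_{J-2}$. Otherwise $|d|\le a_{J-2}$ from some time on. Choose a rational $c$ with $|c-u_0|\le a_{J-2}$, and consider a later round at level $J$ whose plan always selects $\Step(c,\sign\beta)$.

The check is passed, so $|z_1|\le2a$ at its $n+1$ samples. We apply Proposition~\ref{Prop:Obs} to the second and third phases, with $D=0$. It shows that execution starts with $\Vert\zeta\Vert\le C$, and that $|c_J-u_0|\le CT^{-n}a\le\lambda a$. Thus $u_0$ lies in the interval to which $c$ is clipped, and $|c'-u_0|\le a_{J-2}$.

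Now~\eqref{ManySteer} applies to the step, and the input is not clipped because $\Gamma T^{-n}=o(\lambda)$. The round ends with:
$$\Vert z\Vert\le CT^{1-n}\lambda^{-3}a\le\frac a{2\lambda}\le\lambda_{J-1}^3a_{J-1}.$$
Level $J-1$ is then calibrated and satisfies (I). The controller never returns to level $J$, which contradicts the definition of $J$.

\textbf{Descent from an intermediate level:} let $|J|\le J_0$. We claim that $\delta\ge\delta_*$ for some $\delta_*>0$ that depends only on the plant. There are finitely many pairs $(J,\sigma_J)$, so we may fix one. We may also assume $\delta<1$. By~\eqref{Observed}, during late rounds at level $J$ the pair $(z,c_J)$ stays in a compact set $\Omega$ that depends only on the plant.

Put $i=-J_0-1$. We say that an execution is \emph{decisive} in either of two cases. In the first it is a test that fails. In the second it is a leap to level $i$ with $\sigma=\sign\beta$ and $|c'-u_0|\le a_{i-1}$, and it ends with $\Vert z\Vert\le a_i$. If $\delta<a_{i-1}$, no sufficiently late execution at level $J$ is decisive. Indeed, a failed test is an alarm. A decisive leap makes level $i$ calibrated with (I), which rules out a return to level $J$.

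Fix $(z^*,c^*)\in\Omega$ and consider noise-free executions that start at $z^*$ with $c_J=c^*$. Let $\varphi(q)$ be the scaled state reached by the clipped law $\Steer(q)$. Both $\varphi(q)$ and the outcome $\Delta$ of a test depend continuously on $(q,v,s)$. They remain jointly continuous when we also vary the initial state, the offset, and the finitely many noise values that enter them. The constant input of a test is never clipped, since $UT^{-n}<\lambda$. There are two possibilities.
\begin{itemize}
\item Some test with real parameters fails. Failure is an open condition. Hence a test with rational parameters fails for all states and offsets near $(z^*,c^*)$ and all sufficiently small noise.
\item Every test is passed. Proposition~\ref{Prop:Key} gives $q$ with $\varphi(q)=0$. It also gives $|v|\le U$ with $u_0=c^*+\sigma_JaT^{-n}v$, so that $|c^*-u_0|<\lambda a$. Take rational $q'$ and $c$ close enough to $q$ and $u_0$. Then $\Leap(q',c,\sign\beta,i)$ is decisive for all states and offsets near $(z^*,c^*)$ and all sufficiently small noise.
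\end{itemize}
We cover $\Omega$ by finitely many of these neighborhoods and take a Lebesgue number. This gives $\ell>0$ and $\delta_1>0$ with the following property. For each subset of $\Omega$ of diameter at most $\ell$, a single decision is decisive at all of its points whenever $|d|\le\delta_1$.

During estimation, $z_1^{(n)}$ is bounded in terms of $\Omega$. By~\eqref{Jet} we can choose first $\rho$, and then $0<\delta_*<\min\{1,\delta_1,a_{i-1}\}$, so that the rounded jet determines $z$ to within $\ell/2$ whenever $|d|\le\delta_*$. For the actual value of $c_J$, the points $(z,c_J)\in\Omega$ compatible with a given rounded jet thus form a set of diameter at most $\ell$. Only finitely many of these sets are nonempty. Assigning to each of them its decision defines a plan. If $\delta<\delta_*$, every sufficiently late use of this plan is decisive, which we saw to be impossible.

\textbf{The asymptotic bound:} if $|J|\le J_0$, then $a_{J+1}\le a_{J_0+1}\delta/\delta_*$. If $|J|>J_0$, we use $\lambda_j\le2^{m_0}\log_2(|j|+2)$ and $|\log a_j|\ge|j|$ to write:
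$$a_{J+1}=(\lambda_{J-2}\lambda_{J-1}\lambda_J)^4a_{J-2}\le Ca_{J-2}\big(1+|\log a_{J-2}|\big)\le C\delta\big(1+|\log\delta|\big).$$
The last inequality holds because $\delta\ge a_{J-2}$ and $s\mapsto s(1+|\log s|)$ is increasing. In both cases~\eqref{Gain} follows from~\eqref{LimitLevel}.
\end{proof}

Since~\eqref{Gain} also bounds $u-u_0$, the experiments fade together with the noise and leave no persistent excitation. The search through plans is exhaustive, so we do not propose it as a practical design. We do not know whether~\eqref{Gain} can be made linear in $\delta$.

\subsection{The scenario with zero dynamics}
Results for feedback linearizable systems usually extend to systems with stable zero dynamics. Theorem~\ref{Thm:Main} does not. Let $\mathcal H_n$ be the class of plants:
\begin{equation}\label{Hidden}
\dot z=Az+B\big(\alpha(z,\eta)+u\big),\qquad\dot\eta=\psi(z_1,\eta),\qquad y=z_1+d,\qquad\eta\in\R^2.
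\end{equation}
Here $\alpha$ and $\psi$ are smooth, globally Lipschitz, and zero at the origin. The $\eta$-subsystem is exponentially input-to-state stable with respect to $z_1$.

\begin{theorem}\label{Thm:Hidden}
Let $n\ge1$. Suppose that a controller, in the sense of Section~\ref{Sec:Models}, achieves $z_1(t)\to0$ for every plant in $\mathcal H_n$, every initial state, and every bounded noise that vanishes after a finite time. Apply it to the stable linear plant:
\begin{equation}\label{Linear}
\Big(\frac d{dt}+1\Big)^nz_1=u,\qquad z(0)=0.
\end{equation}
Then, for every $\varepsilon_0>0$, there is a noise with $\Vert d\Vert_\infty\le\varepsilon_0$ and $d(t)\to0$ for which $u$ is unbounded. If $n\ge2$, then $z$ is unbounded as well.
\end{theorem}

The plant~\eqref{Linear} belongs to $\mathcal H_n$ once we append $\dot\eta=-\eta$. Hence no controller is both robust and exact on $\mathcal H_n$.

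\begin{proof}
\textbf{A hidden oscillator:} for $\varepsilon,\omega>0$, attach to~\eqref{Linear} the system:
$$\bar z_1=z_1+\eta_2,\qquad\dot\eta_1=\omega(\bar z_1-\eta_1),\qquad\dot\eta_2=\omega\Big(-\eta_2+\varepsilon\tanh\frac{3(\bar z_1-\eta_1)}\varepsilon\Big),$$
with $\eta(0)=(0,\varepsilon)$. Then $|\eta_2|\le\varepsilon$ at all times. With $\bar z_1$ as its input, the $\eta$-subsystem is a globally Lipschitz cascade of two stable filters, so it is exponentially input-to-state stable.

For $1\le k\le n$, the derivative $\eta_2^{(k)}$ is a smooth function of $\eta,\bar z_1,\dots,\bar z_1^{(k-1)}$ that vanishes at the origin. Therefore $\bar z=(\bar z_1,\dots,\bar z_1^{(n-1)})$ and $\eta$ solve a system of the form~\eqref{Hidden} with a smooth $\alpha$. By induction on $k$, if $z$ is bounded then so is $(\bar z,\eta)$. In that case we can cut $\alpha$ off outside a compact set without changing the trajectory, which is then a trajectory of a plant in $\mathcal H_n$.

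In the time $\omega t$, the vector $\xi=(\bar z_1-\eta_1,\eta_2)/\varepsilon$ satisfies:
$$\xi_1'=-\xi_1-\xi_2+\tanh3\xi_1+\frac{\dot z_1}{\varepsilon\omega},\qquad\xi_2'=-\xi_2+\tanh3\xi_1,\qquad\xi(0)=(1,1).$$
The Jacobian of the unforced system at the origin has trace $1$ and determinant $1$. Both eigenvalues thus have positive real part, and the unforced field points strictly outward along a small ellipse that does not enclose $\xi(0)$. This remains true while $|\dot z_1|\le\kappa\varepsilon\omega$, for an absolute constant $\kappa>0$. If this inequality holds for all time, $\xi$ stays outside the ellipse. Then $\bar z_1$ does not tend to zero, because $\bar z_1\to0$ would imply $\eta\to0$ and hence $\xi\to0$.

\textbf{Construction of the noise:} start with $s_1=0$ and $d(0)=0$. Suppose that $d$ has been defined on $[0,s_k]$. This determines the closed loop with~\eqref{Linear} on that interval. Let $M\ge k$ bound $\Vert z\Vert+|\dot z_1|$ there. Run the oscillator from time $0$ with $\varepsilon=\varepsilon_0/k$ and $\omega=M/(\kappa\varepsilon)$, and provisionally set $d=\eta_2$ after $s_k$.

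Suppose that $\Vert z\Vert+|\dot z_1|\le M$ for all time. The controller measures $\bar z_1+(d-\eta_2)$. It is therefore in closed loop with a plant in $\mathcal H_n$, under a bounded noise that vanishes after $s_k$. By hypothesis $\bar z_1\to0$, which contradicts the preceding paragraph. So $\Vert z\Vert+|\dot z_1|$ exceeds $M$ at some time. We choose $s_{k+1}\ge s_k+1$ beyond that time and keep $d$ on $[0,s_{k+1}]$.

The resulting noise is bounded by $\varepsilon_0$ and tends to zero, and $\Vert z\Vert+|\dot z_1|$ is unbounded. Since~\eqref{Linear} is stable, $u$ is unbounded. For $n\ge2$ we have $\dot z_1=z_2$, so $z$ is unbounded.
\end{proof}

\subsection{Growth and sampling}
Some restriction on the growth of $\alpha$ is needed in Theorem~\ref{Thm:Main}, even for a known plant. This follows from an example of the type studied in~\cite{MPD94}. Take $n=2$, $\alpha=z_2^3$, and $\beta=1$. Suppose that a controller keeps the noise-free solution $z$ from $(0,0)$ bounded. Let $\bar z$ start at $(0,1)$ and receive the same input. Then $\chi=\bar z_1-z_1$ satisfies $\ddot\chi\ge\dot\chi^3/4$, so $\bar z$ escapes in finite time. Until then, $\frac d{dt}(-1/\dot\chi)\ge\dot\chi/4$ gives $0\le\chi\le4$. Hence $\bar z$ is the closed-loop solution for the bounded noise $-\chi$.

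Arbitrarily short sampling intervals are also needed when $n\ge2$. A fixed sampling period is known to limit the growth rate that feedback can handle~\cite{XG02}. With output measurements, choosing the intervals adaptively does not allow them to stay bounded below, even on the simplest plant.

\begin{proposition}
Let $n\ge2$, and suppose that a controller keeps $z$ and $u$ bounded for every admissible plant and every initial state when $d=0$. Then $\inf_k(t_{k+1}-t_k)=0$ in every noise-free run on the plant $z_1^{(n)}=u$.
\end{proposition}

\begin{proof}
Let $z$ be such a run and suppose that its sampling intervals are bounded below. For each $\omega\ge1$ there is then a smooth function $\vartheta$ with $\omega t_k+\vartheta(t_k)\in\pi\Z$ for all $k$, whose first $n$ derivatives are bounded independently of $\omega$. Put:
$$\chi(t)=Me^{\omega t}\sin(\omega t+\vartheta(t)),\qquad\bar z=z+(\chi,\dots,\chi^{(n-1)}),\qquad V(x)=x_1^2+(x_2/\omega-x_1)^2.$$
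Along $(\chi,\dot\chi)$, the function $V$ equals $M^2e^{2\omega t}(1+O(1/\omega))$ and has derivative $M^2e^{2\omega t}(2\omega+O(1))$. The signals $z$ and $\dot z$ are bounded. Taking first $\omega$ and then $M$ large, we find that $V(\bar z(t))$ and its derivative are both at least $M^2e^{2\omega t}/2$.

Thus $t\mapsto V(\bar z(t))$ has a Lipschitz inverse $\tau$, which we extend by zero below $V(\bar z(0))$. The function $\alpha(x)=\chi^{(n)}(\tau(V(x)))$ is locally Lipschitz and grows at most linearly. The unbounded curve $\bar z$ solves~\eqref{Plant} with this $\alpha$, with $\beta=1$, and with the input of the original run. It produces the same samples as $z$, so it is a closed-loop solution. This contradicts the hypothesis.
\end{proof}

\section*{Appendix}
We prove Proposition~\ref{Prop:Steer}. In this appendix, $\kappa$ denotes constants that depend only on $n$ and $G$.

Since $(A,B)$ is controllable, the equation $A^\top\Pi+\Pi A-2\Pi BB^\top\Pi=-I$ has a positive definite solution. Put $\Lambda=-GB^\top\Pi$. When $b\ge1/G$, the derivative of $\zeta^\top\Pi\zeta$ along $\zeta'=(A+bB\Lambda)\zeta$ is at most $-\zeta^\top\zeta$. Hence the transition matrix of this system over a time $t$ is bounded by $\kappa e^{-2\mu t}$, with $\mu>0$ independent of $b$.

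Let $\tau$ be the reciprocal of a positive integer. We set $v=0$ on $[0,n\tau[$. For $k\ge n$ we set $v=\Lambda\widehat\zeta_k$ on $[k\tau,(k+1)\tau[$, where $\widehat\zeta_k$ is the jet at $k\tau$ of the last $n$ samples. Assume first that $w=\nu=0$. By~\eqref{Jet} and~\eqref{Chain}, for $t\ge n\tau$:
$$|v(t)-\Lambda\zeta(t)|\le\kappa\tau\sup_{[t-n\tau,t]}\big(\Vert\zeta\Vert+|v|\big).$$
Let $Z$ be the supremum of $e^{\mu t}(\Vert\zeta(t)\Vert+|v(t)|)$ over $[0,S]$. Variation of constants gives $Z\le\kappa\Vert\zeta(0)\Vert+\kappa\tau Z$, with $\kappa$ independent of $\tau$ and $S$. We fix $\tau$ so that $\kappa\tau\le1/2$, and obtain $Z\le2\kappa\Vert\zeta(0)\Vert$.

The difference $\zeta(t)-e^{(t-S)A}q$ also satisfies~\eqref{Chain}, and its output samples can be computed from those of $\zeta$. We define $\Steer(q)$ by applying the preceding law to this difference. The norm $\Vert e^{-SA}\Vert$ grows polynomially in $S$, so we can choose an integer $S$ with $2\kappa e^{-\mu S}(1+\Vert e^{-SA}\Vert)\le\theta$. This proves~\eqref{SteerPeak} and~\eqref{SteerEnd} when $w=\nu=0$.

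For a fixed function $b$, the closed loop is linear in $(\zeta(0),q,w,\nu)$. It consists of $S/\tau$ steps whose coefficients are bounded uniformly in $b$. The contribution of $w$ and $\nu$ is therefore at most a constant times $\Vert w\Vert_\infty+\Vert\nu\Vert_\infty$, which completes the proof.

\end{document}
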